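# Greedy bases of $L_p$ and functions of mixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge2$, $1<p<\infty$, $p\ne2$. We study how close to greedy an unconditional basis of $L_p(\mathbb T^d)$ can be if it approximates smooth functions well. Suppose that its best $m$-term error on a Nikol'skii class of mixed smoothness $r$ is $O(m^{-r}\exp(B(\log m)^\gamma))$, where $0<\gamma<1-1/d$. We prove that the Lebesgue constants of the greedy algorithm then grow at least like $(\log m)^{(d-1-d\gamma)|1/2-1/p|-\varepsilon}$ for every $\varepsilon>0$. We construct bases showing that this is sharp up to $\varepsilon$, and that the least $\gamma$ attainable by a greedy basis is exactly $1-1/d$. We also prove that an unconditional basis giving the classical order of approximation on an open family of anisotropic classes loses at least the same logarithmic factor as the multivariate Haar basis. No tensor product structure is assumed.

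## 1. Introduction

The subject of this paper is $m$-term approximation by bases of the real space $L_p:=L_p(\mathbb T^d)$, $\mathbb T^d=[0,1)^d$, $1<p<\infty$. Let $\Psi=\{\psi_j\}$ be a normalized basis with coefficient functionals $\psi_j^*\in L_{p'}$. For a function $f$ and a class $F$ put

$$\sigma_m(f,\Psi)_p:=\inf_{|\Lambda|=m,\ c_j}\Big\|f-\sum_{j\in\Lambda}c_j\psi_j\Big\|_p,\qquad \sigma_m(F,\Psi)_p:=\sup_{f\in F}\sigma_m(f,\Psi)_p .$$

A greedy approximant $G_m(f,\Psi)$ is a sum of $m$ terms of the expansion of $f$ whose coefficients are largest in absolute value. The *Lebesgue constant* $\mathcal L_m(\Psi)$ is the least number such that

$$\|f-G_m(f,\Psi)\|_p\le \mathcal L_m(\Psi)\,\sigma_m(f,\Psi)_p$$

for all $f$ and all choices of $G_m$. A basis is *greedy* if these constants are bounded. Every greedy basis is unconditional [KoT].

The univariate Haar basis is greedy [T1]. Its tensor power $\mathcal H^d$, normalized in $L_p$, satisfies (see [T2], [W1])

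$$\mathcal L_m(\mathcal H^d)\asymp(\log m)^{(d-1)\theta},\qquad \theta:=|1/2-1/p|. \tag{1.1}$$

The upper bound extends to tensor powers of arbitrary greedy bases [KPT].

Tensor product bases are used in spite of (1.1) because of their approximation properties. Let $\Delta^l_{h,i}$ be the difference of order $l$ with step $h$ in the variable $x_i$. For $r>0$ the *mixed smoothness class* $MH^r_q$ consists of the periodic $f$ with

$$\Big\|\Big(\prod_{i\in e}\Delta^{\lfloor r\rfloor+1}_{h_i,i}\Big)f\Big\|_q\le\prod_{i\in e}|h_i|^r\qquad\text{for all } e\subseteq\{1,\dots,d\}\text{ and all }h_i .$$

For $\mathbf r\in(0,\infty)^d$ the *anisotropic class* $NH^{\mathbf r}_q$ is defined by $\|f\|_q\le1$ and $\|\Delta_{h,i}^{\lfloor r_i\rfloor+1}f\|_q\le|h|^{r_i}$, $i=1,\dots,d$. Put $g(\mathbf r):=(\sum_i 1/r_i)^{-1}$. The tensor product $\mathcal W^d$ of periodic Meyer wavelets is equivalent to $\mathcal H^d$, and for all $r$ and $\mathbf r$

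$$\sigma_m(MH^r_p,\mathcal W^d)_p\ll m^{-r}(\log m)^{C(r,d)},\qquad \sigma_m(NH^{\mathbf r}_p,\mathcal W^d)_p\ll m^{-g(\mathbf r)}. \tag{1.2}$$

For results of this type see [T3], [T4] and the end of Section 5. The second property, that one basis suits every anisotropy, is called universality.

Can a greedy basis have the properties (1.2)? Greediness is prevented neither by the space nor by the product structure. Kamont [K] found a general Haar system all of whose tensor powers are greedy. Kamont and Temlyakov [KaT] described large greedy subsystems of $\mathcal H^d$. This differs from the Hardy spaces $H_p(\mathbb D^d)$, $p<1$, $d\ge2$, which have no greedy or even almost greedy basis [AAB]. We show that in $L_p$ a logarithmic loss is forced by the approximation properties themselves.

**Theorem 1.** *Let $d\ge2$, $1<p<\infty$, $p\ne2$, $0<\gamma<1-1/d$, and let $\Psi$ be a normalized unconditional basis of $L_p$. Assume one of the following conditions.*

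(M) *For some $r>0$ and $B>0$,*
$$\sigma_m(MH^r_\infty,\Psi)_p\ll m^{-r}\exp(B(\log m)^\gamma).$$

(N) *For each $\mathbf r$ in a nonempty open subset of $(0,\infty)^d$, with constants that may depend on $\mathbf r$,*
$$\sigma_m(NH^{\mathbf r}_\infty,\Psi)_p\ll m^{-g(\mathbf r)}\exp(B(\log m)^\gamma).$$

*Then for every $\varepsilon>0$*
$$\mathcal L_m(\Psi)\gg(\log m)^{(d-1-d\gamma)\theta-\varepsilon}.$$

In particular, an unconditional basis that reaches either rate in (1.2) up to any power of $\log m$ has $\mathcal L_m(\Psi)\ge(\log m)^{(d-1)\theta-o(1)}$. The exponent in Theorem 1 is sharp for every $\gamma$.

**Theorem 2.** *Let $d\ge2$ and $0<\gamma\le1-1/d$. There is an orthogonal system $\Psi$ of trigonometric polynomials with the following properties. For every $1<p<\infty$, after normalization, it is an unconditional basis of $L_p$ with*
$$\mathcal L_m(\Psi)\ll(\log m)^{(d-1-d\gamma)\theta}.$$
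*The estimates in* (M) *and* (N) *hold for all $r$ and all $\mathbf r$, even for the larger classes $MH^r_p$ and $NH^{\mathbf r}_p$, with constants depending on the parameters.*

For $\gamma=1-1/d$ this basis is greedy. The two theorems therefore determine the exponent that greedy bases can reach.

**Corollary.** *Let $d\ge2$, $1<p<\infty$, $p\neq2$, $p\le q\le\infty$ and $r>0$. Then*
$$\min_{\Psi\ \mathrm{greedy}}\ \limsup_{m\to\infty}\frac{\log\log\big(2+m^r\sigma_m(MH^r_q,\Psi)_p\big)}{\log\log m}=1-\frac1d .$$

Thus, for infinitely many $m$, a greedy basis is worse than $\mathcal W^d$ on these classes by a factor of at least $\exp((\log m)^{1-1/d-o(1)})$. This far exceeds the factor (1.1) that greediness saves.

For bases that are universal in the sense of exact order, the $\varepsilon$ can be removed.

**Theorem 3.** *Let $d\ge2$, $1<p<\infty$, $p\ne2$. Suppose that a normalized unconditional basis $\Psi$ of $L_p$ satisfies $\sigma_m(NH^{\mathbf r}_\infty,\Psi)_p\le C(\mathbf r)m^{-g(\mathbf r)}$ for all $\mathbf r$ in a nonempty open set. Then*
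$$\mathcal L_m(\Psi)\gg(\log m)^{(d-1)\theta}.$$

So $\mathcal W^d$ has Lebesgue constants of the smallest possible order among such bases. We do not know whether $\varepsilon$ is needed in Theorem 1, and we do not treat conditional bases.

In Section 2 we restate the hypotheses in a form that is symmetric in $\Psi$ and its dual. In Section 3 we attach to each basis element a number $\delta_j$, which plays the role of the measure of its support. Section 4 contains the main step. It shows that one basis element can serve only few shapes of dyadic rectangles, so that there are too many elements of the same size for the basis to be democratic. Theorem 2 is proved in Section 5.

Logarithms are to base $2$, and $m\ge2$. We write $a_m\ll b_m$ if $a_m\le Cb_m$ with $C$ independent of $m$, and $a_m\asymp b_m$ if also $b_m\ll a_m$. Positive constants $c,C$ may depend on $p$, $d$, the smoothness parameters and the basis. Inequalities between vectors are coordinatewise, distances between vectors are taken in the maximum norm, and $\mathbf 1:=(1,\dots,1)$.

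## 2. Reduction to test functions

In this section $1<p<\infty$ and $\Psi$ is a normalized unconditional basis of $L_p$. For $\mathbf s\in\mathbb Z_+^d$ put $|\mathbf s|:=s_1+\dots+s_d$. Let $\mathcal D_{\mathbf s}$ be the family of dyadic rectangles in $[0,1)^d$ with sides $2^{-s_1},\dots,2^{-s_d}$. We call $\mathbf s$ their *shape*.

Fix $\phi\in C^\infty(\mathbb R)$ supported in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. Let $\phi_R$ be the function $\phi(x_1)\cdots\phi(x_d)$ transferred to the rectangle $R$ by translation and dilations. Then $|\phi_R|\le C\chi_R$ and $\|\phi_R\|_2^2=|R|$. For signs $\omega=(\omega_R)$ put

$$f_{\mathbf s,\omega}:=\sum_{R\in\mathcal D_{\mathbf s}}\omega_R\phi_R,\qquad e_m(\mathbf s):=\max_\omega\sigma_m(f_{\mathbf s,\omega},\Psi)_p .$$

As is common when two bases are compared (see, for example, [AAB]), we work with products of coefficients:

$$\tau_{jR}:=|\langle\phi_R,\psi_j^*\rangle\langle\phi_R,\psi_j\rangle|,\qquad \tau_{j\mathbf s}:=\sum_{R\in\mathcal D_{\mathbf s}}\tau_{jR}.$$

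Expanding $\phi_R$ in $\langle\phi_R,\phi_R\rangle=|R|$ shows that $\sum_j\tau_{j\mathbf s}\ge1$. For fixed $\mathbf s$ we also have

$$\tau_{j\mathbf s}\le\alpha_j\beta_j,\qquad \alpha_j^2:=\sum_{R\in\mathcal D_{\mathbf s}}\langle\phi_R,\psi_j^*\rangle^2,\quad \beta_j^2:=\sum_{R\in\mathcal D_{\mathbf s}}\langle\phi_R,\psi_j\rangle^2. \tag{2.1}$$

**Definition 2.1.** A shape $\mathbf s$ is *$k$-resolved* by $\Psi$ if there is a set $\Gamma$ of at most $2^{|\mathbf s|+k}$ indices with $\sum_{j\in\Gamma}\tau_{j\mathbf s}\ge1/2$.

The numbers $\tau_{jR}$, and hence this property, do not change if $\Psi$ is replaced by its normalized dual basis.

**Lemma 2.1.** *There is $\eta>0$ such that $\mathbf s$ is $k$-resolved whenever $e_m(\mathbf s)\le\eta$ for some $m\le2^{|\mathbf s|+k-4}$.*

*Proof.* Let the signs be independent and uniformly distributed. By unconditionality, for each $\omega$ there is a set $\Lambda(\omega)$ of $m$ indices such that the part of the expansion of $f_{\mathbf s,\omega}$ outside $\Lambda(\omega)$ has norm at most $C\eta$. Put

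$$\Gamma:=\{j:\ \mathbb P(j\in\Lambda(\omega))>1/12\},$$

so that $|\Gamma|\le12m$. Let $X_j:=|\langle f_{\mathbf s,\omega},\psi_j^*\rangle|$ and $Y_j:=|\langle f_{\mathbf s,\omega'},\psi_j\rangle|$, where $\omega'$ is an independent copy of $\omega$. Khintchine's inequality gives $\mathbb EX_j\ge\alpha_j/\sqrt3$ and $\mathbb EY_j\ge\beta_j/\sqrt3$. Since $\mathbb EX_j^2=\alpha_j^2$, for $j\notin\Gamma$ we get

$$\mathbb E\big(X_j\chi_{\{j\notin\Lambda(\omega)\}}\big)\ge\alpha_j/\sqrt3-\alpha_j/\sqrt{12}=\alpha_j/\sqrt{12}.$$

By unconditionality and the bound $\|f_{\mathbf s,\omega'}\|_{p'}\le C$,

$$\sum_{j\notin\Gamma}\alpha_j\beta_j\le6\,\mathbb E\sum_{j\notin\Lambda(\omega)}X_jY_j\le C\eta .$$

For small $\eta$ this is at most $1/2$, and (2.1) completes the proof. ∎

An *$n$-cube* is a set of shapes $\Sigma=\mathbf a+\{0,\dots,n-1\}^d$ with $\mathbf a\ge n\mathbf 1$.

**Lemma 2.2.** *Suppose that* (M) *or* (N) *holds with some $0\le\gamma<1$. Then there is $\kappa$ such that for every large $n$ there is an $n$-cube whose elements satisfy $|\mathbf s|\le\kappa n$ and are $k$-resolved with $k=\lceil\kappa n^\gamma\rceil$.*

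*Proof.* We first find $\rho,B>0$ and a nonempty open cone $\mathcal C\subset(0,\infty)^d$ such that

$$e_m(\mathbf s)\le B\,2^{\rho|\mathbf s|}m^{-\rho}\exp(B(\log m)^\gamma),\qquad \mathbf s\in\mathcal C\cap\mathbb Z^d,\ m\ge2. \tag{2.2}$$

For $0<r_i<l_i$ the smoothness of $\phi$ gives

$$\Big\|\Big(\prod_{i\in e}\Delta^{l_i}_{h_i,i}\Big)f_{\mathbf s,\omega}\Big\|_\infty\le C\prod_{i\in e}\min\{1,(2^{s_i}|h_i|)^{l_i}\}\le C\prod_{i\in e}(2^{s_i}|h_i|)^{r_i}.$$

Hence $c2^{-r|\mathbf s|}f_{\mathbf s,\omega}\in MH^r_\infty$ and $c2^{-\max r_is_i}f_{\mathbf s,\omega}\in NH^{\mathbf r}_\infty$. Under (M) this gives (2.2) with $\rho=r$.

Suppose that (N) holds on the open set $\mathcal O$. Then $\mathcal O$ is the union over $B\in\mathbb N$ of the relatively closed sets of those $\mathbf r$ for which

$$e_m(\mathbf s)\le B\,2^{\max r_is_i}m^{-g(\mathbf r)}\exp(B(\log m)^\gamma)\quad\text{for all }\mathbf s,m .$$

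By Baire's theorem one of them contains a nonempty open set $\mathcal O'$. Take $\mathbf r^0\in\mathcal O'$, and put $\rho:=g(\mathbf r^0)$ and $\mathbf r(\mathbf s):=(\rho|\mathbf s|/s_i)_{i=1}^d$. The open cone $\mathcal C:=\{\mathbf s:\mathbf r(\mathbf s)\in\mathcal O'\}$ contains the point $(1/r^0_i)_{i=1}^d$. Since $g(\mathbf r(\mathbf s))=\rho$, we obtain (2.2).

The cone contains a cube $\mathbf a_0+[0,1]^d$ with $\mathbf a_0\in\mathbb N^d$. Take $\mathbf a=n\mathbf a_0$, so that $|\mathbf s|\le Cn$ on $\Sigma$. For $4\le k\le n$ and $m=2^{|\mathbf s|+k-4}$, (2.2) gives

$$e_m(\mathbf s)\le C2^{-\rho k}\exp(Cn^\gamma).$$

Fix a sufficiently large $\kappa$. For large $n$ the value $k=\lceil\kappa n^\gamma\rceil$ is admissible and makes the right side at most $\eta$. Lemma 2.1 applies. ∎

## 3. Localization of an unconditional basis

In this section $2<p<\infty$, so that $1/p+1/2+\theta=1$, and $\Psi$ is any normalized unconditional basis of $L_p$. The use of square functions to locate the image of a set is familiar from [JMST]. Our tool is Maurey's factorization theorem [Ma], in the following form.

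**Proposition 3.1.** *Let $\mu$ be a probability measure. Let $\mathcal F\subset L_{p'}(\mu)$ satisfy*
$$\Big\|\Big(\sum a_i^2F_i^2\Big)^{1/2}\Big\|_{L_{p'}(\mu)}\le M\Big(\sum a_i^2\Big)^{1/2}$$
*for all finite families $F_i\in\mathcal F$, $a_i\in\mathbb R$. Then there is $w>0$ with $\int w\,d\mu=1$ and $\int F^2w^{-2\theta}d\mu\le2M^2$ for all $F\in\mathcal F$.*

Unconditionality and Khintchine's inequality, applied in both indices, give

$$\Big\|\Big(\sum_{i,j}\langle f_i,\psi_j^*\rangle^2\psi_j^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_if_i^2\Big)^{1/2}\Big\|_p . \tag{3.1}$$

The same holds in $L_{p'}$ with $\psi_j$ and $\psi_j^*$ interchanged. Therefore Proposition 3.1 applies to Lebesgue measure and the functions $(\sum_j\langle f,\psi_j\rangle^2\psi_j^{*2})^{1/2}$, $\|f\|_2\le1$. With the resulting $w$ define

$$d\mu:=w\,dx,\qquad \xi_j:=w^{-1/p}\psi_j,\qquad \xi_j^*:=w^{-1/p'}\psi_j^*,$$

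$$Sf:=\Big(\sum_j\langle f,\psi_j^*\rangle^2\xi_j^2\Big)^{1/2},\qquad S_*f:=\Big(\sum_j\langle f,\psi_j\rangle^2\xi_j^{*2}\Big)^{1/2}.$$

Write $\|\cdot\|_{q,\mu}$ for the norm of $L_q(\mu)$. Then

$$\Big\|\Big(\sum(Sf_i)^2\Big)^{1/2}\Big\|_{p,\mu}\le C\Big\|\Big(\sum f_i^2\Big)^{1/2}\Big\|_p,\qquad \Big\|\Big(\sum(S_*f_i)^2\Big)^{1/2}\Big\|_{p',\mu}\le C\Big\|\Big(\sum f_i^2\Big)^{1/2}\Big\|_{p'}, \tag{3.2}$$

$$\|S_*f\|_{2,\mu}\le C\|f\|_2 . \tag{3.3}$$

Define $\delta_j$ by

$$\|\xi_j^*\|_{2,\mu}=\delta_j^{-\theta}.$$

This norm is finite by (3.3) with $f=\psi_j$, and it is at least $\|\psi_j^*\|_{p'}\ge1$. So $0<\delta_j\le1$. For the Haar basis with $w=1$, $\delta_j$ is the measure of the support.

Next introduce the measures $d\nu_j:=|\xi_j\xi_j^*|\,d\mu$ and $\lambda_R:=\sum_j\tau_{jR}\nu_j$. Biorthogonality and Hölder's inequality give

$$1\le\nu_j(\mathbb T^d)\le C_1,\qquad \nu_j(U)\le(\mu(U)/\delta_j)^\theta, \tag{3.4}$$

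$$\lambda_R(U)\le\int_US\phi_R\cdot S_*\phi_R\,d\mu . \tag{3.5}$$

If $\mathbf u\le\mathbf s$ and $R\in\mathcal D_{\mathbf s}$, we denote by $R^{\mathbf u}$ the rectangle of $\mathcal D_{\mathbf u}$ that contains $R$.

**Lemma 3.1.** (a) *For every shape $\mathbf s$ and every set $A$ of indices,*
$$\sum_{j\in A}\tau_{j\mathbf s}\le C\Big(\sum_{j\in A}\delta_j\Big)^\theta .$$
(b) *For $\mathbf u\le\mathbf s$ and any measurable sets $U(Q)$, $Q\in\mathcal D_{\mathbf u}$,*
$$\sum_{R\in\mathcal D_{\mathbf s}}\lambda_R(U(R^{\mathbf u}))\le C\Big(\sum_{Q\in\mathcal D_{\mathbf u}}\mu(U(Q))\Big)^\theta .$$

*Proof.* (a) By (3.1) and (3.3),

$$\sum_j\alpha_j^p\le\Big\|\Big(\sum_j\alpha_j^2\psi_j^2\Big)^{1/2}\Big\|_p^p\le C,\qquad \sum_j\beta_j^2\delta_j^{-2\theta}=\sum_{R\in\mathcal D_{\mathbf s}}\|S_*\phi_R\|_{2,\mu}^2\le C.$$

Apply Hölder's inequality with exponents $p,2,1/\theta$ to $\tau_{j\mathbf s}\le\alpha_j\cdot\beta_j\delta_j^{-\theta}\cdot\delta_j^\theta$.

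(b) Fix $Q$. Use (3.5), the Cauchy–Schwarz inequality in $R$, and Hölder's inequality with the same three exponents. By (3.2) and (3.3), the sum over $R\subset Q$ is at most $C|Q|^{1/p}|Q|^{1/2}\mu(U(Q))^\theta$. Since $1/p+1/2=1-\theta$ and $\sum_Q|Q|=1$, Hölder's inequality in $Q$ finishes the proof. ∎

The next lemma assigns to each rectangle $Q$ a set that locates the subrectangles of $Q$ of all shapes at once.

**Lemma 3.2.** *For every $K\ge1$ there are sets $W_K(Q)$, indexed by all dyadic rectangles, such that:*

(i) $\mu(W_K(Q))\le K|Q|$;

(ii) *for each $\mathbf u$, no point lies in more than $K^2$ of the sets $W_K(Q)$, $Q\in\mathcal D_{\mathbf u}$;*

(iii) *for all $\mathbf u\le\mathbf s$ we have $\sum_{R\in\mathcal D_{\mathbf s}}\lambda_R\big(W_K(R^{\mathbf u})^c\big)\le CK^{-\theta}$.*

*Proof.* Functions supported in $Q$ satisfy $\|f\|_{p'}\le|Q|^\theta\|f\|_2$. Thus, by (3.2), Proposition 3.1 applies with $M=C|Q|^\theta$ to the functions $S_*f$, where $\operatorname{supp}f\subset Q$ and $\|f\|_2\le1$. Let $w_Q$ be the resulting density with respect to $\mu$, and put $W'(Q):=\{w_Q>(K|Q|)^{-1}\}$. Then $\mu(W'(Q))\le K|Q|$, and for every $R\subset Q$

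$$\int_{W'(Q)^c}(S_*\phi_R)^2d\mu\le(K|Q|)^{-2\theta}\int(S_*\phi_R)^2w_Q^{-2\theta}d\mu\le CK^{-2\theta}|R|.$$

Since $\mu$ is a probability measure, (3.2) gives $\sum_{R\in\mathcal D_{\mathbf s}}\|S\phi_R\|^2_{2,\mu}\le C$. By (3.5) and the Cauchy–Schwarz inequality, (iii) holds for the sets $W'$.

Let $Z_{\mathbf u}$ be the set of points lying in more than $K^2$ of the sets $W'(Q)$, $Q\in\mathcal D_{\mathbf u}$. Then $\mu(Z_{\mathbf u})\le1/K$. Lemma 3.1(b), used with the single rectangle $[0,1)^d$, gives $\sum_{R\in\mathcal D_{\mathbf s}}\lambda_R(Z_{\mathbf u})\le CK^{-\theta}$. Put $W_K(Q):=W'(Q)\setminus Z_{\mathbf u}$ for $Q\in\mathcal D_{\mathbf u}$. ∎

We now connect the numbers $\delta_j$ with the greedy algorithm. Let $\Psi'$ be the dual basis, normalized in $L_{p'}$.

**Lemma 3.3.** *If $\delta_j\ge\delta$ for all $j$ in a set $A$ of cardinality $a$, then for all $m\ge a$*
$$\min\{\mathcal L_m(\Psi),\mathcal L_m(\Psi')\}\ge c(a\delta)^\theta .$$

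*Proof.* By unconditionality,

$$\Big\|\sum_A\psi_j^*\Big\|_{p'}\le C\Big\|\Big(\sum_A\xi_j^{*2}\Big)^{1/2}\Big\|_{p',\mu}\le Ca^{1/2}\delta^{-\theta}=Ca^{1/p'}(a\delta)^{-\theta}.$$

Biorthogonality then gives $\|\sum_A\psi_j\|_p\ge ca^{1/p}(a\delta)^\theta$.

Every normalized unconditional basis of $L_p$ has a subsequence equivalent to the unit vector basis of $\ell_p$ [KP]. So there is a set $A'$ of $a$ indices, disjoint from $A$, with $\|\sum_{A'}\psi_j\|_p\le Ca^{1/p}$. By biorthogonality again, $\|\sum_{A'}\psi_j^*\|_{p'}\ge ca^{1/p'}$.

Take a set $E$ of $m-a$ further indices and $f=\sum_{A\cup A'\cup E}\psi_j$. The greedy algorithm may select $A'\cup E$, while $A\cup E$ is another admissible $m$-term choice. Hence

$$\mathcal L_m(\Psi)\ge\Big\|\sum_A\psi_j\Big\|_p\Big/\Big\|\sum_{A'}\psi_j\Big\|_p .$$

For $\Psi'$ interchange $A$ and $A'$, and use $\|\psi_j^*\|_{p'}\asymp1$ and unconditionality. ∎

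## 4. Proof of Theorems 1 and 3

Both theorems follow from the next estimate, in which we keep the setting of Section 3.

**Proposition 4.1.** *There is $c_0>0$ with the following property. Let $1\le k\le n$, and suppose that all shapes $\mathbf s$ of an $n$-cube $\Sigma$ are $k$-resolved and satisfy $|\mathbf s|\le N$. Put*
$$D:=\sum_{j:\ \delta_j\ge c_02^{-N-k}}\delta_j .$$
*Then*

(a) $D\ge c(\varepsilon)(n/k)^{d-\varepsilon}$ *for every* $0<\varepsilon<1$;

(b) $D\ge c\,2^{-k}n^d$.

*Proof.* Put $A_{\mathbf s}:=\{j:\delta_j\ge c_02^{-|\mathbf s|-k}\}$. If $\Gamma$ is the set from Definition 2.1, then Lemma 3.1(a) gives $\sum_{\Gamma\setminus A_{\mathbf s}}\tau_{j\mathbf s}\le Cc_0^\theta$. Choosing $c_0$ small, we get

$$\sum_{j\in A_{\mathbf s}}\tau_{j\mathbf s}\ge1/4,\qquad\mathbf s\in\Sigma. \tag{4.1}$$

We begin with (b). Let $h_I$ be the Haar functions normalized in $L_\infty$. Since $\phi$ is smooth and has mean zero, the univariate map $1\mapsto0$, $h_I\mapsto\phi_I$ is bounded in $L_q$ for $1<q<\infty$ (see [FJ]). So is its tensor power. Passing to the adjoint and using the Haar square function, we obtain

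$$\Big\|\Big(\sum_R\langle f,\phi_R\rangle^2|R|^{-2}\chi_R\Big)^{1/2}\Big\|_q\le C(q)\|f\|_q ,$$

where $R$ runs over all dyadic rectangles. Apply this to $\psi_j\in L_p$ and $\psi_j^*\in L_{p'}$. Hölder's inequality gives $\sum_{\mathbf s}2^{|\mathbf s|}\tau_{j\mathbf s}\le C$ for each $j$. For $j\in A_{\mathbf s}$ we have $1\le c_0^{-1}2^{k+|\mathbf s|}\delta_j$. Summing (4.1) over $\Sigma$ therefore yields $n^d/4\le C2^kD$, which is (b).

We turn to (a). We will choose an integer $J=J(\varepsilon)$ in Step 2 and an integer $H=H(J)$ in Step 3. The constants $C$ in Steps 1 and 2 depend on neither. By (4.1) and Lemma 3.1(a) we have $D\ge c$, so we may assume $n\ge Hk$. Put

$$b:=\lfloor(n/(Hk))^{1/J}\rfloor,\qquad \ell_i:=Hkb^i\quad(0\le i\le J),\qquad K:=J^{1/2+1/\theta}.$$

Then $\ell_J\le n\le2^J\ell_J$. For $0\le i<J$ let $\mathbf v_i(\mathbf u)$ be obtained by rounding each coordinate of $\mathbf u$ up to a multiple of $\ell_{i+1}$. For $Q\in\mathcal D_{\mathbf u}$ define

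$$U_i(Q):=\bigcup\{W_K(P):\ P\in\mathcal D_{\mathbf v_i(\mathbf u)},\ P\subset Q\}.$$

*Step 1.* We claim that for every shape $\mathbf u$

$$\sum_{i=0}^{J-1}\ \sum_{R\in\mathcal D_{\mathbf u+\ell_i\mathbf 1}}\lambda_R\big(U_i(R^{\mathbf u})^c\big)\le CJ^{1-\theta/2}. \tag{4.2}$$

Lemma 3.2 does not control an individual term, because the rectangles $P$ defining $U_i$ may be much finer than $R$. We use a telescoping argument instead. Put

$$V_0(Q):=W_{\sqrt J}(Q),\qquad V_{i+1}(Q):=V_i(Q)\cap U_i(Q),$$

so that $U_i^c\subset V_i^c\cup(V_i\setminus V_{i+1})$.

Let $R\in\mathcal D_{\mathbf u+\ell_i\mathbf 1}$ and $h<i$. Then $\mathbf u\le\mathbf v_h(\mathbf u)\le\mathbf u+\ell_i\mathbf 1$, and hence $W_K(R^{\mathbf v_h(\mathbf u)})\subset U_h(R^{\mathbf u})$. By Lemma 3.2(iii),

$$\sum_{R\in\mathcal D_{\mathbf u+\ell_i\mathbf 1}}\lambda_R\big(V_i(R^{\mathbf u})^c\big)\le C(J^{-\theta/2}+JK^{-\theta})=2CJ^{-\theta/2}.$$

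The numbers $t_i:=\sum_{Q\in\mathcal D_{\mathbf u}}\mu(V_i(Q)\setminus V_{i+1}(Q))$ satisfy $\sum_it_i\le\sqrt J$ by Lemma 3.2(i). By Lemma 3.1(b), the sets $V_i\setminus V_{i+1}$ contribute to (4.2) at most

$$C\sum_it_i^\theta\le CJ^{1-\theta}J^{\theta/2}.$$

This proves (4.2).

*Step 2.* Let $\mathbf s\in\Sigma$ and $R\in\mathcal D_{\mathbf s}$. Call the pair $(j,R)$ *$i$-good* if

$$\nu_j\big(U_i(R^{\mathbf s-\ell_i\mathbf 1})\big)\ge1/2 .$$

If the pair is not $i$-good, then by (3.4) the complement of this set has $\nu_j$-measure at least $1/2$. All the shapes $\mathbf s-\ell_i\mathbf 1$ lie in one cube of side $2n$ in $\mathbb Z_+^d$. Summing (4.2) over that cube, we find

$$\sum_{\mathbf s\in\Sigma}\sum_{R\in\mathcal D_{\mathbf s}}\sum_j\tau_{jR}\,\#\{i:(j,R)\text{ is not }i\text{-good}\}\le Cn^dJ^{1-\theta/2}.$$

So the pairs that fail to be $i$-good for more than $\varepsilon J/d$ values of $i$ have total weight $\sum\tau_{jR}\le C\varepsilon^{-1}J^{-\theta/2}n^d$. Fix $J$ so that this is at most $n^d/8$.

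Say that $j$ *serves* $\mathbf s\in\Sigma$ if $j\in A_{\mathbf s}$ and, for some $R\in\mathcal D_{\mathbf s}$, the pair $(j,R)$ is $i$-good for all but at most $\varepsilon J/d$ values of $i$. By (4.1), Lemma 3.1(a) and Hölder's inequality,

$$\frac{n^d}8\le\sum_{\mathbf s\in\Sigma}\ \sum_{j\text{ serves }\mathbf s}\tau_{j\mathbf s}\le Cn^{d(1-\theta)}\Big(\sum_{\mathbf s\in\Sigma}\ \sum_{j\text{ serves }\mathbf s}\delta_j\Big)^\theta .$$

The last double sum is therefore at least $cn^d$. Every index that serves some shape occurs in the sum $D$. Hence (a) will follow once we prove that

$$\text{each } j \text{ serves at most } C(\varepsilon)\,k^d(n/k)^\varepsilon\text{ shapes.} \tag{4.3}$$

*Step 3.* Fix $j$. Let $\Sigma_i$ be the set of $\mathbf s\in\Sigma$ such that $j\in A_{\mathbf s}$ and $(j,R)$ is $i$-good for some $R\in\mathcal D_{\mathbf s}$. Put $M:=\lceil2C_1K^2\rceil+4$, with $C_1$ from (3.4). We claim that if $H=H(J)$ is large, then there are no $M$ shapes $\mathbf s^1,\dots,\mathbf s^M\in\Sigma_i$ that have mutual distances at least $(d+2)\ell_i$ and a common value $\mathbf v=\mathbf v_i(\mathbf s^t-\ell_i\mathbf 1)$.

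Suppose that such shapes exist. Then there are $Q_t\in\mathcal D_{\mathbf s^t-\ell_i\mathbf 1}$ with $\nu_j(U_i(Q_t))\ge1/2$. Since $j\in A_{\mathbf s^t}$, we have $|Q_t|\le c_0^{-1}2^{d\ell_i+k}\delta_j$. For $t\ne t'$ the sides of $Q_t$ and $Q_{t'}$ in some direction differ by a factor of at least $2^{(d+2)\ell_i}$. Hence

$$|Q_t\cap Q_{t'}|\le2^{-(d+2)\ell_i}\max\{|Q_t|,|Q_{t'}|\}\le c_0^{-1}2^{-H}\delta_j .$$

On unions $E$ of rectangles from $\mathcal D_{\mathbf v}$ define the measure

$$\widehat\nu(E):=\sum_{P\in\mathcal D_{\mathbf v},\ P\subset E}\nu_j(W_K(P)).$$

Then $\widehat\nu(Q_t)\ge1/2$. Lemma 3.2(i), (ii) and (3.4) give

$$\widehat\nu(E)\le K^2\min\{C_1,(K|E|/\delta_j)^\theta\}.$$

Consequently

$$C_1K^2\ge\widehat\nu\Big(\bigcup_tQ_t\Big)\ge\sum_t\widehat\nu(Q_t)-\sum_{t<t'}\widehat\nu(Q_t\cap Q_{t'})\ge\frac M2-M^2K^2(Kc_0^{-1}2^{-H})^\theta .$$

Fix $H$ so that the subtracted term is at most $1$. This contradicts the choice of $M$ and proves the claim.

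*Step 4.* Call the sets $\ell_i\mathbf z+\{0,\dots,\ell_i-1\}^d$, $\mathbf z\in\mathbb Z^d$, the *$i$-cells*. An $(i+1)$-cell consists of $b^d$ $i$-cells, and on it the map $\mathbf s\mapsto\mathbf v_i(\mathbf s-\ell_i\mathbf 1)$ takes at most $2^d$ values. For each value choose a maximal $(d+2)\ell_i$-separated set among the corresponding points of $\Sigma_i$. By Step 3 it has fewer than $M$ points. It follows that $\Sigma_i$ meets at most $M_1:=2^dM(2d+5)^d$ $i$-cells in any $(i+1)$-cell.

Let $I\subset\{0,\dots,J-1\}$ with $|I|\le\varepsilon J/d$. We count the cells that meet $\bigcap_{i\notin I}\Sigma_i$. There are at most $(2^J+1)^d$ such $J$-cells. Passing from $(i+1)$-cells to $i$-cells multiplies the count by at most $M_1$ if $i\notin I$, and by at most $b^d$ if $i\in I$. Thus

$$\#\bigcap_{i\notin I}\Sigma_i\le(2^J+1)^dM_1^J\,b^{\varepsilon J}(Hk)^d\le C(\varepsilon)k^d(n/k)^\varepsilon .$$

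Every shape served by $j$ belongs to one of these at most $2^J$ intersections. This proves (4.3) and the proposition. ∎

**Proof of Theorems 1 and 3.** If $p>2$, we apply Section 3 and Proposition 4.1 to $\Psi$. If $p<2$, we apply them to the normalized dual basis of $L_{p'}$, which resolves the same shapes and has the same $\theta$. In both cases Lemma 3.3 bounds the Lebesgue constants of the original basis.

Let $n$ be large and take the $n$-cube from Lemma 2.2. For Theorem 1, Proposition 4.1(a) gives $D\ge c(\varepsilon)n^y$ with $y=(1-\gamma)(d-\varepsilon)$. The hypothesis of Theorem 3 is (N) with $\gamma=0$. There $k$ is constant, and Proposition 4.1(b) gives $D\ge cn^y$ with $y=d$.

The sum $D$ involves only numbers $\delta_j\in[2^{-Cn},1]$. Hence for some integer $1\le h\le Cn+1$ at least $c2^hn^{y-1}$ indices satisfy $2^{-h}<\delta_j\le2^{1-h}$. Select $\lceil c2^hn^{y-1}\rceil\le2^{C_2n}$ of them. By Lemma 3.3,

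$$\mathcal L_m(\Psi)\ge c\,n^{(y-1)\theta}\qquad\text{for all }m\ge2^{C_2n}.$$

Take $n=\lfloor(\log m)/C_2\rfloor$ for large $m$. Since $\varepsilon$ is arbitrary, both theorems follow. ∎

## 5. Proof of Theorem 2

We merge boxes of shapes of $\mathcal H^d$ into single shapes. The merging uses general Haar functions, following the idea of Kamont [K]. The boxes are chosen so that few of the resulting shapes have equal volume. For $\gamma=1-1/d$ this is the condition defining the class $\mathbf R(K)$ in [KaT].

Let $X_s$, $s\ge0$, be the space of functions on $[0,1)$ that are constant on dyadic intervals of length $2^{-s}$, and let $X_{-1}:=\{0\}$. For $-1\le u<v$ we define an orthogonal basis $\{\zeta_I\}$ of $X_v\ominus X_u$, indexed by dyadic intervals of length $2^{-v}$. If $u=-1$, put $\zeta_I:=\chi_I$. If $u\ge0$, take the dyadic interval of length $2^{-u}$ containing $I$, and let $I^-$ be its part to the left of $I$. Whenever $I^-\neq\emptyset$ put

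$$\zeta_I:=\chi_I-\frac{|I|}{|I^-|}\chi_{I^-}.$$

These $2^v-2^u$ functions lie in $X_v\ominus X_u$. They are orthogonal, because each has mean zero and of any two one is constant on the support of the other.

Let $\Pi=\mathbb Z^d\cap\prod(u_i,v_i]$ be a box with *top corner* $\mathbf v$. The products $\zeta_R$ of these functions form an orthogonal basis of $X_\Pi:=\bigotimes(X_{v_i}\ominus X_{u_i})$, indexed by a family $\mathcal R_\Pi\subset\mathcal D_{\mathbf v}$. We have $|R|\le\|\zeta_R\|_2^2\le2^d|R|$. Given a partition of $\mathbb Z_+^d$ into finite boxes, put $\mathcal R:=\bigcup_\Pi\mathcal R_\Pi$.

**Lemma 5.1.** *For any such partition and $1<p<\infty$, the system $\{\zeta_R\}_{R\in\mathcal R}$ is an unconditional basis of $L_p$, and*
$$\Big\|\sum c_R\zeta_R\Big\|_p\asymp\Big\|\Big(\sum c_R^2\chi_R\Big)^{1/2}\Big\|_p .$$

*Proof.* The spaces $X_\Pi$ are spanned by the parts of a partition of $\mathcal H^d$. So the system is complete, and the orthogonal projections $P_\Pi$ satisfy $\|(\sum_\Pi|P_\Pi f|^2)^{1/2}\|_p\le C\|f\|_p$, by unconditionality of $\mathcal H^d$.

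Put $c_R(f):=\langle f,\zeta_R\rangle/\|\zeta_R\|_2^2$, and let $\mathcal M$ be the maximal operator over all axis-parallel rectangles. Since

$$|\zeta_I|\le\chi_I+2\frac{|I|}{|I\cup I^-|}\chi_{I\cup I^-},$$

we have $|c_R(f)|\le3^d\mathcal M(P_\Pi f)$ on $R$ for $R\in\mathcal R_\Pi$. The rectangles of $\mathcal R_\Pi$ are disjoint. The operator $\mathcal M$ is bounded on $L_p(\ell_2)$, by the Fefferman–Stein inequality [FS] applied in each variable. Therefore

$$\Big\|\Big(\sum c_R(f)^2\chi_R\Big)^{1/2}\Big\|_p\le C\|f\|_p .$$

The reverse inequality follows from the same bound in $L_{p'}$ and from $|\langle f,f'\rangle|\le2^d\int\sum_R|c_R(f)c_R(f')|\chi_R$. ∎

**Lemma 5.2.** *Let $0<\gamma\le1-1/d$. There is a partition of $\mathbb Z_+^d$ into finite boxes such that:*

(i) *the top corner $\mathbf v$ of the box containing $\mathbf s$ satisfies $|\mathbf v|\le|\mathbf s|+C|\mathbf s|^\gamma$;*

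(ii) *for $T\ge1$, any set of top corners of diameter at most $T$ with a common value of $|\mathbf v|$ has at most $CT^{d-1-d\gamma}$ elements.*

*Proof.* The origin forms a box by itself. For $n=1,2,4,\dots$ divide the shell $[0,2n)^d\setminus[0,n)^d$ into $2^d-1$ cubes of side $n$. Put

$$M:=\lceil n^{\gamma/(d-1)}\rceil,\qquad q_i:=M^{d-1}+M^{i-1}\quad(i<d),\qquad q_d:=M^{d-1}.$$

Starting from its top corner, cut each cube into boxes with sides $q_1,\dots,q_d$, truncating them at the lower faces. In the shell $n\le|\mathbf s|<2dn$, and $q_i\le Cn^\gamma$. This gives (i).

Two top corners in one cube with equal $|\mathbf v|$ differ by $(q_1x_1,\dots,q_dx_d)$, where the $x_i$ are integers and $\sum q_ix_i=0$. Suppose that $|x_i|<M$ for all $i<d$. Reduction modulo $M,M^2,\dots,M^{d-1}$ gives successively $x_1=\dots=x_{d-1}=0$, and then $x_d=0$. Hence distinct corners of this kind differ by at least $M^d\ge n^{d\gamma/(d-1)}$ in one of the first $d-1$ coordinates. A set of them of diameter at most $T$ therefore has at most

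$$\big(1+\min\{T,n\}\,n^{-d\gamma/(d-1)}\big)^{d-1}\le2^{d-1}T^{d-1-d\gamma}$$

elements. A given value of $|\mathbf v|$ occurs in at most $C(d)$ cubes, and (ii) follows. ∎

From now on we use this partition.

**Lemma 5.3.** *Let $\Lambda\subset\mathcal R$, $|\Lambda|=m\ge2$, and $Z:=(\log m)^{d-1-d\gamma}$. Then the norm $\|\sum_{R\in\Lambda}|R|^{-1/p}\zeta_R\|_p$ lies between $cm^{1/p}$ and $Cm^{1/p}Z^\theta$ if $p\ge2$, and between $cm^{1/p}Z^{-\theta}$ and $Cm^{1/p}$ if $p\le2$.*

*Proof.* By Lemma 5.1 we have to estimate the norm of $(\sum_\Lambda|R|^{-2/p}\chi_R)^{1/2}$. The two bounds without $Z$ follow from the pointwise comparison of the $\ell_2$ and $\ell_p$ norms. They also settle the case $p=2$.

Let $p>2$ and $T:=(p+1)\log m$. For $R\in\Lambda$ let $R'$ be the part of $R$ covered by those rectangles of $\Lambda$ that have volume $|R|$ and shape at distance more than $T$ from the shape of $R$. Each of them covers at most a fraction $2^{-T}$ of $R$, so $|R'|\le m^{-p}|R|$. By the triangle inequality, the sets $R'$ contribute at most $1$ to the norm.

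Let $n_h(x)$ be the number of $R\in\Lambda$ with $|R|=2^{-h}$ and $x\in R\setminus R'$. The shapes of these rectangles are distinct and form a set of diameter at most $T$. So $n_h\le CZ$ by Lemma 5.2(ii). Put $F:=\sum_h2^hn_h$. Then $\int F\le m$ and

$$\sum_hn_h2^{2h/p}\le\sum_h\min\{CZ2^{2h/p},\,F2^{-2\theta h}\}\le CZ^{2\theta}F^{2/p}.$$

Raising to the power $p/2$ and integrating gives the upper bound.

For $p<2$ the lower bound follows from the upper bound in $L_{p'}$, because $\langle\sum_\Lambda|R|^{-1/p}\zeta_R,\sum_\Lambda|R|^{-1/p'}\zeta_R\rangle\ge m$. ∎

**Proof of Theorem 2.** We use the following standard properties of the real periodic Meyer wavelets $w_I$ (see [Me], [W2]). The map $\mathcal U$ that fixes the constants and sends the $L_2$-normalized Haar function on $I$ to $w_I$ is unitary in $L_2(\mathbb T)$. It is an isomorphism of $L_p(\mathbb T)$ for $1<p<\infty$. If $|I|=2^{-s}$, then the frequencies of $w_I$ have absolute values between $2^s/3$ and $2^{s+2}/3$. In particular, $\mathcal UX_{s+2}$ contains all trigonometric polynomials of degree at most $2^s$.

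Let $\Psi$ consist of the functions $\mathcal U^{\otimes d}\zeta_R$, $R\in\mathcal R$, normalized in $L_p$. It is an orthogonal system of trigonometric polynomials, and it is an unconditional basis of $L_p$ by Lemma 5.1. Every normalized unconditional basis satisfies (see [W1] or [KaT, Theorem 4])

$$\mathcal L_m(\Psi)\le C\sup_{1\le|A|=|A'|\le m}\Big\|\sum_A\psi_j\Big\|_p\Big/\Big\|\sum_{A'}\psi_j\Big\|_p .$$

Lemma 5.3 now gives $\mathcal L_m(\Psi)\ll(\log m)^{(d-1-d\gamma)\theta}$.

It remains to estimate the approximation errors. Let $\mathcal T(\mathbf s)$ be the space of trigonometric polynomials of degree at most $2^{s_i}$ in $x_i$, and let $\mathcal T_N:=\sum_{|\mathbf s|\le N}\mathcal T(\mathbf s)$. We recall two classical facts (see [Te]).

1. Every $f\in MH^r_p$ is a sum of polynomials $f_{\mathbf s}\in\mathcal T(\mathbf s)$ with $\|f_{\mathbf s}\|_p\le C2^{-r|\mathbf s|}$. So its distance to $\mathcal T_N$ is at most $CN^{d-1}2^{-rN}$.
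2. Every $f\in NH^{\mathbf r}_p$ lies within $C2^{-g(\mathbf r)N}$ of the single space $\mathcal T(\mathbf s)\subset\mathcal T_N$ with $s_i=\lfloor Ng(\mathbf r)/r_i\rfloor$.

The inclusion $\mathcal T(\mathbf s)\subset\bigotimes\mathcal UX_{s_i+2}$ and a count of dimensions give (1.2). By the same inclusion and Lemma 5.2(i), $\mathcal T_N$ lies in the span of the elements of $\Psi$ with $|R|\ge2^{-N-CN^\gamma}$. Since $\gamma>0$, there are at most $2^{N+C_3N^\gamma}$ of these. For large $m$ take $N=\lfloor\log m-C_3(\log m)^\gamma\rfloor$. We obtain

$$\sigma_m(MH^r_p,\Psi)_p\ll m^{-r}\exp(C(\log m)^\gamma),\qquad \sigma_m(NH^{\mathbf r}_p,\Psi)_p\ll m^{-g(\mathbf r)}\exp(C(\log m)^\gamma).\qquad∎$$

**Proof of the Corollary.** We have $MH^r_\infty\subset MH^r_q\subset MH^r_p$. Suppose that the upper limit is less than $1-1/d$ for some greedy basis. Then this basis satisfies (M) with some $0<\gamma<1-1/d$. It is unconditional, so Theorem 1 gives $\mathcal L_m(\Psi)\to\infty$, a contradiction. Theorem 2 with $\gamma=1-1/d$ provides a greedy basis for which the upper limit is at most $1-1/d$. ∎
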